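# Cascading Bandits: The Worst-Case Price of Relying on Inherent Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cascading bandits in which a learner orders all $K$ arms in each of $T$ rounds and pays for every pull until the first success. Each failure reveals another arm. Because of this inherent exploration, *O-Greedy*, which sorts the arms by empirical mean, has bounded regret on every fixed nondegenerate instance. We ask what inherent exploration guarantees uniformly over all instances. For all $K\ge2$ and $T\ge 2K$, we show that the worst-case regret of *O-Greedy* is, up to universal constants,
$$T^{1-1/K}\left(\frac{K}{\ln (T/K)}+\frac1K\right).$$
We also find the exact leading constant when $K$ and $(\ln T)/K$ both grow. Finally, we show that a short warm-up, followed by multiplying the empirical mean of an arm with $n$ pulls by $1+\sqrt{8K/n}$, attains the minimax rate $\Theta(K^{3/2}\sqrt T)$. This removes the logarithmic factor from the best previous bound, using a rule that has linear regret in an ordinary bandit.

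## 1 Introduction

In a cascading bandit, a list of arms is examined from the top until one succeeds (Kveton et al., 2015). Anonymous (n.d.) studies the version in which the list contains every arm and the cost is the number of pulls. Examples include sensing channels until one is idle and browsing carousels until one is relevant.

That paper observes that the model explores by itself. Under any ordering, all arms are seen with probability at least $p_{\rm all}$, the product of the $K-1$ smallest failure probabilities. It deduces that *O-Greedy* has regret $O(K^2/(\Delta^2p_{\rm all}))$, where $\Delta$ is the smallest gap between two arms.

This bound gives no worst-case guarantee, since $p_{\rm all}$ can be arbitrarily small. One might therefore expect the linear regret that greedy play suffers in ordinary bandits. However, exploration is scarce only when the arms at the top of the list rarely all fail, and such a list tends to be cheap. We ask how these two effects balance: *with no assumption on the instance, how much can a learner lose by relying on inherent exploration alone?*

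### 1.1 Key Contributions

1. We prove that *O-Greedy* has regret at most $15T/((T/K)^{1/K}-1)$ on every instance.
2. We determine its worst-case regret up to universal constants, jointly in $K$ and $T$. The exponent of $T$ is $1-1/K$, which is minimax optimal only for two arms. For many arms and long horizons we also obtain the leading constant.
3. We give a modification, *O-Boost*, with regret at most $15K^{3/2}\sqrt T+8K^2$. Its scores use neither the horizon nor the round number. This settles the minimax rate up to a constant factor.

### 1.2 Related Work

The model and *O-Greedy* are due to Anonymous (n.d.). Degenne et al. (2018) obtain bounded regret from free observations that arrive at an exogenous rate. In our setting, the parameters that set this rate also set the costs.

The ordering problem is the unit-cost case of series testing. In our notation, Agarwal et al. (2024) obtain regret $O(K^2\sqrt{T\ln T})$, and Hu & Ghuge (2026) obtain $O(K^{3/2}\sqrt T\ln^{3/2}(KT))$. Gupta et al. (2026) prove $O(K^{3/2}\sqrt{T\ln(KT)})$, together with a lower bound that matches up to the logarithm. These works allow general costs and more general problems. Our improvement is for unit costs.

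Banihashem et al. (2023) prove linear regret in ordinary bandits for greedy rules and for rules with a fixed confidence level. Slivkins et al. (2025) characterize when greedy play succeeds asymptotically on a given structured instance. Greedy play can also benefit from diverse contexts (Bastani et al., 2021) or from many arms (Bayati et al., 2020; Jedor et al., 2021). The last paper includes experiments on cascading bandits.

We borrow several ideas. Running extrema of empirical means are used to analyze greedy play by Bayati et al. (2020), Jedor et al. (2021) and Zhou et al. (2026). Weighting errors by observation probabilities appears in Wang & Chen (2017) and Anonymous (n.d.). Vial et al. (2022) show the importance of Bernoulli variances in cascades. To our knowledge, the worst-case regret of greedy ordering has not been studied.

Section 2 fixes the model, Section 3 states the results, Section 4 explains the proofs, and Section 5 concludes. Complete proofs are in the appendix.

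## 2 Problem Setup

An instance is a vector $\nu=[p_1,\dots,p_K]\in[0,1]^K$ with $K\ge2$. Let $q_i=1-p_i$. For the analysis, index the arms so that $q_1\le\dots\le q_K$. In round $t$, the learner picks an ordering $\sigma(t)$ and pulls arms in that order until one succeeds or all have failed. It sees only the outcomes of these pulls.

We give arm $i$ an infinite tape of independent Bernoulli$(p_i)$ outcomes, read once per pull. The tapes are independent. Let $\bar p_{i,n}$ be the mean of the first $n$ entries, and let $n_i(t)$ be the number of pulls before round $t$. Write $\bar p_i(t)=\bar p_{i,n_i(t)}$ and $\bar q=1-\bar p$.

The probability of reaching arm $i$ and the expected cost of an ordering are
$$r_i(\sigma)=\prod_{l\text{ before }i\text{ in }\sigma}q_l,\qquad \mu(\sigma)=\sum_i r_i(\sigma).$$
A round has at most one success, so
$$\sum_i p_i\,r_i(\sigma)\le1. \tag{1}$$
The ordering $\sigma^*=[1,\dots,K]$ is optimal. With $\Delta(\sigma)=\mu(\sigma)-\mu(\sigma^*)$, the regret of an algorithm $\pi$ is
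$$R_{\nu,\pi}(T)=\mathbb E\sum_{t=1}^T\Delta(\sigma(t)).$$
We write $a\asymp b$ if $a/b$ lies between positive universal constants. All results hold for any tie-breaking rule based on past observations and independent randomness.

## 3 Algorithms and Guarantees

### 3.1 *O-Greedy* Algorithm

In rounds $1,\dots,K$, *O-Greedy* plays the $K$ cyclic shifts of a fixed ordering. Afterwards it sorts the arms by decreasing $\bar p_i(t)$. Denote its regret by $R_{\nu,g}(T)$, and let
$$W(K,T)=\sup_\nu R_{\nu,g}(T).$$
We begin with an explicit bound.

**Theorem 1.** *For all $T>K$,*
$$W(K,T)\le\frac{15\,T}{(T/K)^{1/K}-1}.$$

Our main result gives the exact order.

**Theorem 2.** *For all $K\ge2$ and $T\ge2K$,*
$$W(K,T)\asymp T^{1-1/K}\left(\frac K{\ln(T/K)}+\frac1K\right).$$

For long horizons we can identify the constant as well. Define
$$\Psi=\max_{1\le m\le K}\ \frac mK\,T^{-1/(K-m+1)}.$$

**Theorem 3.** *If $K\to\infty$ and $(\ln T)/K\to\infty$, then $W(K,T)=(\tfrac14+o(1))\,T\Psi$. In particular,*
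$$W(K,T)\sim\begin{cases}\dfrac{K}{4e\ln T}\,T^{1-1/K}&\text{if }\ln T=o(K^2),\\[2ex] \dfrac1{4K}\,T^{1-1/K}&\text{if }\ln T\ge K^2.\end{cases}$$

**Interpretation of the bound.** Suppose the best arm fails with probability $q/2$ and the others with probability $q$. Estimating an arm requires seeing it fail, and position $k$ sees about $Tq^k$ failures. For $q\approx T^{-1/(K-m+1)}$, the last $m$ positions therefore act as a trap. They collect the arms whose first failures come earliest. The best arm is among these with probability about $m/(2K)$, and its loss costs $q/2$ per round. Theorem 3 says that no instance is asymptotically worse.

### 3.2 *O-Boost* Algorithm

**Algorithm 1** (*O-Boost*). In each round $t$:

1. Compute
$$u_i(t)=\begin{cases}+\infty,&n_i(t)<8K,\\ \bar p_i(t)\left(1+\sqrt{8K/n_i(t)}\right),&n_i(t)\ge8K.\end{cases}$$
2. Pull the arms in decreasing order of $u_i(t)$ until one succeeds or all have failed.
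3. Update the counts and empirical means.

**Theorem 4.** *For every $\nu$ and $T$, the regret of O-Boost is at most $15K^{3/2}\sqrt T+8K^2$. For $T\ge K$, every algorithm has regret at least $K^{3/2}\sqrt T/384$ on some instance.*

The order of the lower bound is due to Gupta et al. (2026). We include a short unit-cost version of their argument for completeness.

**Remark 1.** In an ordinary bandit, this score would abandon forever a best arm whose first $8K$ pulls fail, once another arm has succeeded. *O-Boost* therefore still depends on inherent exploration. Yet it guarantees $O(1)$ average extra pulls per round once $T\ge K^3$, whereas *O-Greedy* needs $T=e^{\Omega(K)}$.

## 4 Proofs of Regret Bounds

This section states the lemmas and explains their roles. Throughout, let
$$\lambda=\frac{\ln(T/K)}K,\qquad\theta=e^{-\lambda},\qquad\delta=\frac1\lambda+\frac1K .$$
Thus $T\theta^K=K$. Since $1\le K^{1/K}\le2$, Theorem 2 states that $W\asymp T\theta\delta$. The limit in Theorem 3 is $\delta\to0$.

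### 4.1 Two Tools

For orderings $\sigma,\sigma'$, let $I$ be the set of pairs $(i,j)$ with $i$ before $j$ in $\sigma'$ and $j$ before $i$ in $\sigma$. Let $w_{ij}$ be the product of $q_l$ over all arms $l$ that precede $i$ in $\sigma'$ or precede $j$ in $\sigma$.

**Lemma 1.** *We have*
$$\mu(\sigma)-\mu(\sigma')=\sum_{(i,j)\in I}(p_i-p_j)\,w_{ij}.$$
*Moreover, $w_{ij}\le\min\{r_i(\sigma'),r_j(\sigma)\}$, and $\sum_{i:(i,j)\in I}p_iw_{ij}\le r_j(\sigma)$ for each $j$.*

The next lemma sums estimation errors without a logarithmic loss.

**Lemma 2.** *Fix an arm $i$ and $\rho>0$. Let $v_t\ge0$ be determined before the outcomes of round $t$. Suppose $\rho v_t\le r_i(\sigma(t))$, and $v_t=0$ when $n_i(t)=0$. For every function $f\ge0$,*
$$\mathbb E\sum_tv_t\,f(n_i(t),\bar p_i(t))\le\rho^{-1}\sum_{n\ge1}\mathbb Ef(n,\bar p_{i,n}).\tag{2}$$
*For either choice of sign,*
$$\mathbb E\sum_tv_t\big(\pm(\bar p_i(t)-p_i)\big)_+\le\sqrt{2p_iq_i\rho^{-1}\,\mathbb E\textstyle\sum_tv_t}\,.\tag{3}$$

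### 4.2 *O-Greedy* Upper Bounds

**Changing the comparator.** A direct comparison with $\sigma^*$ fails, because $\sigma^*$ may often reach an arm that *O-Greedy* almost never reaches. Fix $x\in(0,1)$ and call arm $i$ *strong* if $q_i\le x$. Let $\sigma'(t)$ list the strong arms first, *in the order used by $\sigma(t)$*, followed by the other arms in the order of $\sigma^*$. Then *O-Greedy* reaches each arm with at least $x^{K-1}$ times its probability under $\sigma'(t)$.

This comparator is nearly optimal. Recall that $\mu(\sigma)=\sum_{k=0}^{K-1}q_{\sigma_1}\cdots q_{\sigma_k}$. If there are $s$ strong arms, the terms with $k\ge s$ agree for $\sigma'(t)$ and $\sigma^*$, and each other term is at most $x^k$. Writing $J_t$ for the first arm of $\sigma'(t)$, we get
$$\Delta(\sigma'(t))\le\frac x{1-x},\qquad\Delta(\sigma'(t))\le q_{J_t}-q_1+\frac{x^2}{1-x}.\tag{4}$$

**Lemma 3.** *Let $B=\sqrt{2KTx^{2-K}}$. Then*
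$$R_{\nu,g}(T)\le K^2+2KB+\mathbb E\sum_{t>K}\Delta(\sigma'(t)),\qquad\mathbb E\sum_{t>K}\big(\bar p_{J_t}(t)-p_{J_t}\big)_+\le B.$$

Optimizing $x$ gives Theorem 1.

**Limiting the size of the trap.** For long horizons we must also show that the best arm is unlikely to be trapped. Suppose another arm goes through a stretch in which it looks worse than arm 1 ever does. Every pull in that stretch requires a failure of arm 1. That arm therefore cannot recover without giving arm 1 many samples. So if only $m$ arms remain poorly sampled and arm 1 is one of them, it must be among roughly the $m$ unluckiest arms.

**Lemma 4.** *As $\delta\to0$, $W(K,T)\le(\frac14+o(1))\,T\Psi$.*

### 4.3 *O-Greedy* Lower Bounds

Long horizons use the instance with one good arm from Section 3.1.

**Lemma 5.** *Let $1\le m<K$, $\alpha=m/K$, $0<\varepsilon\le1/40$ and $q=(\varepsilon^2\alpha^2/T)^{1/(K-m+1)}$. If $q\le\varepsilon^2\alpha^2$, then*
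$$W(K,T)\ge\frac\alpha4\,(Tq-1)\left(1-\frac\alpha2-9\varepsilon\right).$$

Shorter horizons use on the order of $1/\lambda$ good arms. With constant probability, each of them never records a success.

**Lemma 6.** *For every $\lambda_0$ there is $c>0$ such that $W(K,T)\ge cT/\lambda$ whenever $T\ge2K$ and $\lambda\le\lambda_0$.*

### 4.4 *O-Boost* Regret Analysis

Every arm that precedes $i$ in $\sigma$ but not in $\sigma^*$ fails with probability at least $q_i$. Hence
$$r_i(\sigma)\ge q_i^K\,r_i(\sigma^*)\quad\text{for all }\sigma.\tag{5}$$
Underestimating arm $i$ can thus slow its sampling by a factor of at most $q_i^{-K}$. The boost makes underestimation rare enough to cancel this factor, whatever the value of $q_i$.

**Lemma 7.** *Let $0<p_i<1$, $n\ge8K$ and $s\ge0$. Then*
$$\mathbb P\Big(p_i-\bar p_{i,n}\big(1+\sqrt{8K/n}\big)>s\Big)\le q_i^K\,e^{-ns^2/(8p_i)}.$$

## 5 Concluding Remarks

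Inherent exploration gives greedy ordering sublinear regret uniformly over all instances, with exponent exactly $1-1/K$. A time-independent correction to the empirical means improves this to the minimax rate. The leading constant of $W(K,T)$ for fixed $K$ remains open. Unequal pulling costs are another direction: the optimal order then no longer follows the $q_i$, and (5) fails.

## References

A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2024.

Anonymous. Cascading bandits: Minimizing regret with respect to the optimal ordering. Manuscript under review, n.d.

K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67, 2021.

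M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.

R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. arXiv:1807.03558, 2018.

A. Gupta, V. Nagarajan, R. Tan, and Z. Zhuo. Semi-bandit learning for $k$-of-$n$ sequential testing. arXiv:2612.22510, 2026.

T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

M. Jedor, J. Louëdec, and V. Perchet. Be greedy in multi-armed bandits. arXiv:2101.01086, 2021.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. In *ICML*, 2015.

A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

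F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the AMS*, 82, 1956.

D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. In *NeurIPS*, 2022.

Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *NeurIPS*, 2017.

K. Zhou, M. L. Li, and K. Wang. The greedy advantage in finite-horizon bandits. arXiv:2607.29375, 2026.

## A Detailed Proofs

We use three standard facts.

**(F1)** (Spitzer, 1956; Kingman, 1962.) Let $S_n$ be a random walk from $0$ whose i.i.d. increments have mean $-\varepsilon<0$ and variance $v$. Then
$$\sum_{n\ge1}\frac{\mathbb E(S_n)_+}{n}=\mathbb E\sup_{n\ge0}S_n\le \frac{v}{2\varepsilon}.$$

**(F2)** Let $H_i=1/\sup_{n\ge1}\bar q_{i,n}$. Doob's inequalities for the reverse martingale $\bar q_{i,n}$ give
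$$\mathbb P(H_i\le h)\le q_ih,\qquad\mathbb P\Big(\sup_{n\ge N}\bar q_{i,n}>q_i+\eta\Big)\le\frac{q_i}{N\eta^2}.$$

**(F3)** (Chernoff.) For $0\le a\le p_i$, $\mathbb P(\bar p_{i,n}\le a)\le e^{-n\,\mathrm{kl}(a,p_i)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. In particular, $\mathbb P(\bar q_{i,n}>q_i+\eta)\le e^{-n\eta^2/(2(q_i+\eta))}$.

### A.1 Proof of Lemma 1

Transform $\sigma$ into $\sigma'$ by adjacent swaps: move $\sigma'_1$ to the front, then $\sigma'_2$ to second place, and so on. Each pair in $I$ is swapped once, and no other pair is swapped. When $i$ passes $j$, the arms ahead of both are exactly those defining $w_{ij}$. The swap lowers $\mu$ by $w_{ij}(q_j-q_i)$, which proves the identity.

The first inequality holds because $w_{ij}$ contains all factors of both reach probabilities. For the second, list the arms $i$ with $(i,j)\in I$ as $i_1,i_2,\dots$ in the order of $\sigma'$. They all follow $j$ in $\sigma$, so $w_{i_kj}\le r_j(\sigma)\,q_{i_1}\cdots q_{i_{k-1}}$. Finally, $\sum_kp_{i_k}q_{i_1}\cdots q_{i_{k-1}}\le1$. □

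### A.2 Proof of Lemma 2

Given the past and $\sigma(t)$, arm $i$ is pulled with probability at least $\rho v_t$. For each $n$, it is pulled at most once while its count equals $n$. This proves (2).

For $\varepsilon>0$, use $z_+\le\varepsilon+(z-\varepsilon)_+$. Apply (2) to the second term, and apply (F1) to $S_n=\pm n(\bar p_{i,n}-p_i)-n\varepsilon$. The left side of (3) is then at most
$$\varepsilon\,\mathbb E\sum_tv_t+\frac{p_iq_i}{2\rho\varepsilon}.$$
Take the infimum over $\varepsilon$. □

### A.3 Proof of Lemma 3

Suppose $l$ precedes $i$ in $\sigma(t)$ but not in $\sigma'(t)$. If $i$ is strong, then $l$ is not strong. If $i$ is not strong, then $q_l\ge q_i>x$. In both cases $q_l\ge\max\{x,q_i\}$. Therefore
$$r_i(\sigma(t))\ge\rho_i\,r_i(\sigma'(t)),\qquad\text{where }\rho_i=\max\{x,q_i\}^{K-1}.$$
Note that $q_i/\rho_i\le x^{2-K}$. By (3), Cauchy–Schwarz and (1),
$$\mathbb E\sum_{t>K}\sum_ir_i(\sigma'(t))\big(\pm(\bar p_i(t)-p_i)\big)_+\le\sum_i\sqrt{2x^{2-K}p_i\,\mathbb E\sum_{t>K}r_i(\sigma'(t))}\le B.\tag{6}$$
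The same bound holds with $\sigma(t)$ in place of $\sigma'(t)$, using $\rho=1$. Since $r_{J_t}(\sigma'(t))=1$, (6) gives the second assertion.

For $t>K$ and $(i,j)\in I$ we have $\bar p_j(t)\ge\bar p_i(t)$. Hence $p_i-p_j\le(p_i-\bar p_i(t))_++(\bar p_j(t)-p_j)_+$, and Lemma 1 gives
$$\mu(\sigma(t))-\mu(\sigma'(t))\le K\sum_ir_i(\sigma'(t))(p_i-\bar p_i(t))_++K\sum_jr_j(\sigma(t))(\bar p_j(t)-p_j)_+ .$$
The expected sum over $t>K$ is at most $2KB$. The first $K$ rounds contribute at most $K^2$. □

### A.4 Proof of Theorem 1

Put $h=(T/K)^{1/K}-1$ and $x=(1+h/2)^{-1}$, so that $x/(1-x)=2/h$. By the binomial theorem,
$$\frac TK=\Big(\frac1x+\frac h2\Big)^K\ge\binom K2\frac{h^2}4\,x^{2-K}\ge\frac{K^2h^2}{16}\,x^{2-K}.$$
Thus $2KB=\sqrt{8K^3Tx^{2-K}}\le\sqrt{128}\,T/h$. Also $Kh\le(1+h)^K=T/K$, so $K^2\le T/h$. Lemma 3 and (4) give
$$R_{\nu,g}(T)\le(3+\sqrt{128})\,T/h\le15T/h.\qquad\square$$

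### A.5 Estimates for $\Psi$

Let $\delta\to0$ and put $\ell=(\ln T)/K$, so that $\lambda\le\ell=\lambda+o(1)$. With $z=\ell(m-1)/K$, the $m$th term in the definition of $\Psi$ is
$$\frac mK\,e^{-\ell}\exp\Big(-\frac{\ell(m-1)}{K-m+1}\Big)\le e^{-\ell}\Big(\frac1K+\frac z\ell\Big)e^{-z}\le\theta\delta(1+z)e^{-z}.\tag{7}$$
At $m=\lceil K/\ell\rceil$ the left side is at least a constant times $\theta\delta$. Every maximizer $m^*$ therefore has $z=O(1)$. It also has $m^*/K\ge\Psi/\theta$. Hence
$$\Psi\asymp\theta\delta,\qquad m^*/K\asymp\delta.\tag{8}$$

If $\ell=o(K)$, then (7) and the choice $m=\lceil K/\ell\rceil$ give $\Psi\sim e^{-\ell}/(e\ell)$. If $\ell\ge K$, then $me^{-(m-1)}\le1$ gives $\Psi=e^{-\ell}/K$.

### A.6 Proof of Lemma 4

All estimates below are uniform over instances. Take $\delta$ small and set
$$x=2\theta,\qquad\eta=\theta\delta^2,\qquad N=\lceil\delta^{-6}/\theta\rceil,\qquad D=\lceil\delta^{-8}\rceil.$$
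Since $1/\delta\le\min\{\lambda,K\}$, both $\theta$ and $K2^{-K/2}$ are eventually smaller than any fixed power of $\delta$. Consequently,
$$2KB=\sqrt{32}\,K2^{-K/2}\,T\theta,\qquad K^2=KT\theta^K,\qquad \frac{Tx^2}{1-x}$$
are all $O(T\theta\delta^2)$, which is $o(T\Psi)$ by (8).

If fewer than two arms are strong, then $\sigma'(t)=\sigma^*$ and Lemma 3 finishes the proof. We therefore assume $q_2\le x$.

**Step 1: Reduction to settled arms.** Call a pull *late* if it occurs after round $K$. Call arm $i$ *settled* in round $t>K$ if it has already had at least $N$ late pulls and, in case it is strong, $\bar q_i(t)\le q_i+\eta$. By (F3), the expected number of late pulls of unsettled arms is at most
$$K\Big(N+\sum_{n\ge1}e^{-n\eta^2/(6\theta)}\Big)\le K(N+6\theta/\eta^2)\le2KN.\tag{9}$$

Let $Y_t=\min(\{x\}\cup\{q_i:i\text{ settled}\})$. We claim that
$$q_{J_t}\le Y_t+\eta+(\bar p_{J_t}(t)-p_{J_t})_+.$$
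This is clear if $Y_t=x$. Otherwise $Y_t=q_i$ for a settled strong arm $i$, and the claim follows from $\bar q_{J_t}(t)\le\bar q_i(t)\le Y_t+\eta$. Lemma 3 and (4) now give
$$R_{\nu,g}(T)\le T\int_{q_1}^xF(y)\,dy+O(T\theta\delta^2),\qquad F(y)=\frac1T\sum_{t>K}\mathbb P(Y_t\ge y).\tag{10}$$

**Step 2: Few arms are unsettled.** Fix $y\in(q_1,x]$ with $y\ge\eta$. Let $m=m(y)$ be the least nonnegative integer such that
$$Ty^{K-m-1}\ge KN/\delta^2.$$
The value $K-1$ qualifies, because $T/K\ge\theta^{-2}$. If $m\ge1$, minimality and $\theta\delta^2\le y\le2\theta$ give
$$Ke^{\lambda(m-1)}\delta^{2K}\le Ty^{K-m+1}\le4K\delta^{-8}\le4K^9.$$
It follows that
$$\frac mK=O\big(\delta\ln(1/\delta)\big),\qquad \frac{ym}K\le(4K^9)^{1/(K-m+1)}\,\Psi=(1+o(1))\Psi.\tag{11}$$
Both bounds also hold when $m=0$.

Suppose $Y_t\ge y$ and more than $m$ arms are unsettled. The first unsettled arm then follows at most $K-m-1$ settled arms, each of which fails with probability at least $y$. It is thus pulled with probability at least $y^{K-m-1}$. By (9), the expected number of such rounds is at most $2KN/y^{K-m-1}\le2\delta^2T$.

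Let $\mathcal E$ be the event that in some round $t\in(K,T]$ we have $Y_t\ge y$ and at most $m$ unsettled arms. We have shown that
$$F(y)\le\mathbb P(\mathcal E)+2\delta^2.$$
In such a round, every arm with $q_i<y$ is unsettled, including arm 1. We may therefore assume that $m\ge1$ and that at most $m$ arms have $q_i<y$. Otherwise $\mathcal E$ is empty, and (13) below is immediate.

**Step 3: First failures of the other arms.** For $i\ge3$, let $G_i$ be the index of the first failure on the part of tape $i$ that is unread after round $K$. Conditionally on the first $K$ rounds and on tapes 1 and 2, these unread parts are fresh independent tapes. Hence $H_1,H_2,G_3,\dots,G_K$ are independent.

Put $k=m+\lfloor K/D\rfloor$. Let $\Gamma$ be the $k$th smallest of $G_3,\dots,G_K$, and let $Z=y(\Gamma+2D)$.

At least $K'=K-m-2$ of these arms have $q_i\ge y$. For each of them, $G_i$ is stochastically at most $1+\xi/y$, where $\xi$ is a standard exponential. The $k$th smallest of $K'$ independent standard exponentials has the law of $\sum_{s=0}^{k-1}\xi_s/(K'-s)$, with independent standard exponentials $\xi_s$. Its mean is at most $k/(K'-k)$, and its $L^2$ norm is at most $\sqrt2\,k/(K'-k)$. Since $y(2D+1)=O(\delta^2)$, (11) gives
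$$\mathbb EZ\le(1+o(1))\frac mK+O(\delta^2),\qquad\mathbb EZ^2=O\big(\delta^2\ln^2(1/\delta)\big).\tag{12}$$

**Step 4: A trapped arm must be unlucky.** Exclude the following events.

- (a) $\Gamma+D>N$. Its probability is at most $\mathbb EZ/(yN)=O(\delta^4)$.
- (b) $\bar q_{a,n}>q_a+\eta$ for some $a\in\{1,2\}$ and $n\ge N$. By (F2), its probability is at most $2x/(N\eta^2)=O(\delta^2)$.
- (c) Arm 1 or arm 2 has at least $D$ failures among its first $N$ late pulls. By Markov's inequality, its probability is at most $2Nx/D=O(\delta^2)$.

We claim that on the remainder of $\mathcal E$, every $a\in\{1,2\}$ with $q_a<y$ satisfies $H_a\le\Gamma+2D$.

Consider a round witnessing $\mathcal E$. Arm $a$ is unsettled. Since (b) and (c) are excluded, it has had fewer than $N$ late pulls and fewer than $D$ late failures.

Now take the $k$ arms $i\ge3$ with the smallest $G_i$. At most $m-1$ of them are unsettled. At most $\lfloor K/D\rfloor$ of them had $D$ or more successes in the first $K$ rounds. So one of them, say $i$, is settled and had fewer than $D$ successes in those rounds.

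Since (a) is excluded, arm $i$ has completed its late pulls numbered $G_i+1,\dots,G_i+D$. Just before each of them, it had at least one failure and fewer than $G_i+2D$ successes. Its empirical failure rate was therefore at least $1/(\Gamma+2D)$.

If $H_a>\Gamma+2D$, then arm $a$ was ahead of $i$ in all $D$ of these rounds, and so it failed in each. This contradicts the count of its late failures, and proves the claim.

By the claim, independence and (F2),
$$F(y)\le(1+o(1))\frac{q_1}{y}\,\frac{m(y)}K+O(\delta^2),\qquad F(y)=O\big(\delta^2\ln^2(1/\delta)\big)\ \text{ if }y>q_2.\tag{13}$$
The first bound uses $\mathbb P(H_1\le Z/y)\le(q_1/y)\,\mathbb EZ$. The second uses $\mathbb P(H_1\le Z/y,\,H_2\le Z/y)\le\mathbb EZ^2$.

**Step 5: Integration.** In (10), levels $y<\eta$ contribute at most $\eta$ to the integral. Levels $y>\max\{q_2,\eta\}$ contribute $o(\theta\delta)$ by (13).

It remains to treat $(q_1,q_2]$ when $q_2>q_1$ and $q_2\ge\eta$. The function $F$ is constant on this interval, because $Y_t\notin(q_1,q_2)$. By (13) and (11),
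$$(q_2-q_1)F(q_2)\le(1+o(1))\,\frac{q_1(q_2-q_1)}{q_2^2}\cdot\frac{q_2\,m(q_2)}K+O(\theta\delta^2)\le\Big(\frac14+o(1)\Big)\Psi.\qquad\square$$

### A.7 Proof of Lemma 5

We may assume $Tq\ge1$. Let arm 1 fail with probability $q/2$. Let the other arms, called *ordinary*, fail with probability $q$. Put $L=\lceil\varepsilon\alpha/q\rceil$, and define:

- $G$, the index of the first failure on tape 1;
- $H$, the $m$th smallest of $H_2,\dots,H_K$;
- $V$, the number of pulls of arm 1 in the first $K$ rounds, plus the number of rounds in which at least $K-m$ ordinary arms fail.

**The trapping event.** Suppose $G+L\le H$ and $V<L$. We claim that arm 1 is pulled fewer than $G+L$ times.

Otherwise, consider its pulls numbered $G+1,\dots,G+L$. Before each, its empirical failure rate is at least $1/(G+L-1)>1/H$. At least $K-m$ ordinary arms have $H_i\ge H$, and their empirical failure rates never exceed $1/H$. So each of these $L$ pulls either occurs in the first $K$ rounds or follows at least $K-m$ ordinary failures. This gives $V\ge L$, a contradiction.

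By the law of large numbers, $H\le1/q$ almost surely. On the trapping event, arm 1 is therefore first in at most $1/q$ rounds. In every other round, Lemma 1 gives $\Delta(\sigma(t))\ge q/2$. The sum of the gaps is at least $(Tq-1)/2$.

**Its probability.** We have
$$\mathbb EV\le\frac1{1-q}+Tq^{K-m}\le \frac{3\varepsilon^2\alpha^2}{q},$$
so $\mathbb P(V\ge L)\le3\varepsilon\alpha$.

By (F2), each $qH_i$ with $i\ge2$ stochastically dominates a uniform variable on $[0,1]$. Thus $qH$ dominates the $m$th smallest $U$ of $K-1$ independent uniforms. This variable has $\mathbb EU=\alpha$ and $\mathbb EU^2=\frac{m(m+1)}{K(K+1)}\le2\alpha^2$.

Let $\phi(u)=1-e^{-u_+/2}$, which is nondecreasing and $\frac12$-Lipschitz. We have $\mathbb P(G\le s)\ge\phi(q(s-1))$ and $q(L+1)\le3\varepsilon\alpha$. Since $G$ and $H$ are independent,
$$\mathbb P(G+L\le H)\ge\mathbb E\phi(U)-\frac{3\varepsilon\alpha}2\ge\frac\alpha2-\frac{\alpha^2}4-\frac{3\varepsilon\alpha}2.$$
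The trapping event therefore has probability at least $\frac\alpha2(1-\frac\alpha2-9\varepsilon)$. □

### A.8 Proof of Lemma 6

If $K<20$, then $T/\lambda$ is bounded in terms of $\lambda_0$. The instance $[1,0,\dots,0]$ has regret at least $1$ in the first $K$ rounds, which settles this case.

Assume $K\ge20$, and put
$$\tau=T/K,\qquad\kappa=100\lambda,\qquad q=e^{-\kappa},\qquad p=1-q,\qquad d=\lceil1/\kappa\rceil.$$
Then $q^K=\tau^{-100}$ and $\kappa/(1+\kappa)\le p\le\kappa$. Since $\tau\ge2$, we also have $2d\le K/6$. Let $d$ *good* arms fail with probability $q^2$, and let the remaining *ordinary* arms fail with probability $q$.

Fix a good arm $a$. Let $\mathcal B$ be the event that at least $K/6$ other arms record a success in the first $K$ rounds. Let $\mathbb P_0$ be the law obtained by changing $p_a$ to zero.

The first $K$ rounds are independent, and each arm occupies every position once. Under $\mathbb P_0$, each arm other than $a$ therefore records a success in these rounds with probability at least
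$$1-\exp\Big(-p\sum_{k=0}^{K-1}q^{2k}\Big)=1-\exp\Big(-\frac{1-q^{2K}}{1+q}\Big)\ge0.38.$$
The number of such arms is at most $K$ and has mean at least $K/3$. Hence $\mathbb P_0(\mathcal B)\ge1/5$.

On $\mathcal B$, as long as $a$ has no success, it lies behind at least $K/6$ arms in every later round. Let $M$ be its total number of pulls. Then
$$\mathbb E_0[M\mathbf 1_{\mathcal B}]\le\frac1p+Tq^{K/6}\le\frac2p,$$
because $pTq^{K/6}\le100\,\tau^{-15}\ln\tau\le1$. Markov's inequality gives $\mathbb P_0(\mathcal B,\,M\le20/p)\ge1/10$.

A history in which $a$ never succeeds has likelihood ratio $q^{2M}$ between the true law and $\mathbb P_0$. Thus
$$\mathbb P(\mathcal B,\ a\text{ never succeeds})\ge\tfrac1{10}\,q^{40/p}\ge\tfrac1{10}\,e^{-40(1+\kappa)}.$$

On this event, $a$ lies behind at least $d$ ordinary arms in every round $t>K$. Apply Lemma 1 with $\sigma'=\sigma^*$, so that all terms are nonnegative. If $j$ is one of the first $d$ ordinary arms of $\sigma(t)$, then $w_{aj}\ge q^{3d}$ and $p_a-p_j=pq$. These pairs contribute at least
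$$dp\,q^{3d+1}\ge\frac{e^{-3-4\kappa}}{1+\kappa}.$$
Sum over the $d\ge1/(100\lambda)$ good arms and the $T-K\ge T/2$ later rounds, and use $\kappa\le100\lambda_0$. □

### A.9 Proofs of Theorems 3 and 2

**Theorem 3.** The upper bound is Lemma 4. For the lower bound, apply Lemma 5 with $m=m^*$ and $\varepsilon=\delta$. By (8), $\alpha\asymp\delta$, so $q\le\theta\le\varepsilon^2\alpha^2$ eventually. Since $\varepsilon\alpha\ge K^{-2}$ and $m=o(K)$, we have
$$q=(1-o(1))\,T^{-1/(K-m+1)},\qquad Tq\to\infty.$$
Hence $W\ge(\frac14-o(1))T\Psi$. The two special cases follow from Section A.5. □

**Theorem 2.** By Theorem 3 and (8), there is a universal $C_0\ge2$ such that $W\asymp T\theta\delta$ whenever $\min\{K,\lambda\}\ge C_0$. Assume from now on that $\min\{K,\lambda\}<C_0$, so that $\delta>1/C_0$.

For the upper bound, Theorem 1 gives
$$W\le\frac{15T}{e^\lambda-1}\le15\,T\theta\Big(1+\frac1\lambda\Big)\le15(C_0+1)\,T\theta\delta.$$

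For the lower bound, fix a sufficiently large universal $\lambda_0\ge C_0$. If $\lambda\le\lambda_0$, use Lemma 6 and $\theta\delta\le(1+\lambda_0)/\lambda$.

If $\lambda>\lambda_0$, then $K<C_0$ and $\delta\le1$. Apply Lemma 5 with $m=1$ and $\varepsilon=1/40$. Here $q=(1600K^2T)^{-1/K}$ lies between $T^{-1/K}/80$ and $\theta$. For large $\lambda_0$, we have $q\le\varepsilon^2\alpha^2$ and $Tq\ge2$. Thus $W\ge Tq/(16K)$, which is at least a universal constant times $T\theta\delta$. □

### A.10 Proof of Lemma 7

Drop the index $i$. We have $\mathrm{kl}(a,p)=\int_a^p\frac{z-a}{z(1-z)}\,dz$. For $0<\beta\le1$, take $a=p(1-\beta)$ and substitute $z=p(1-\beta v)$. Since $z\le p$ and $1-z\le q+pv$,
$$\mathrm{kl}(p(1-\beta),p)\ge\beta^2\int_0^1(1-v)\,\frac p{q+pv}\,dv\ge\frac{\beta^2}2\ln\frac1q.$$
The last step is Chebyshev's integral inequality for two decreasing functions.

Let $b=\sqrt{8K/n}\le1$. The event in the lemma is empty if $s\ge p$. Otherwise it implies
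$$\bar p_n<\frac{p-s}{1+b}\le p(1-\beta),\qquad\text{where }\beta=\frac b2+\frac s{2p}\le1.$$
By (F3), its probability is at most $q^{n\beta^2/2}\le q^{K+ns^2/(8p^2)}$. Finally, use $q\le e^{-p}$ on the second part of the exponent. □

### A.11 Proof of Theorem 4

**Upper bound.** Apply Lemma 1 with $\sigma=\sigma(t)$ and $\sigma'=\sigma^*$. Every $(i,j)\in I$ has $p_i\ge p_j$ and $u_j(t)\ge u_i(t)$.

For an arm $j$ with $u_j(t)=\infty$, the pairs $(i,j)$ contribute at most $r_j(\sigma(t))$. Each arm is pulled at most $8K$ times with an infinite score, so these pairs cost at most $8K^2$ in expectation.

In every other pair both scores are finite, and
$$p_i-p_j\le(p_i-u_i(t))_++2(\bar p_j(t)-p_j)_++p_j\sqrt{8K/n_j(t)}.$$
We bound the three contributions in turn.

*Underestimation.* We have $\sum_jw_{ij}\le Kr_i(\sigma^*)$. Arms with $p_i\in\{0,1\}$ contribute nothing. For any other arm and any $\varepsilon>0$, combine (2), (5) and Lemma 7:
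$$\mathbb E\sum_tr_i(\sigma^*)(p_i-u_i(t))_+\le\varepsilon Tr_i(\sigma^*)+\int_\varepsilon^\infty\sum_{n\ge1}e^{-ns^2/(8p_i)}\,ds\le\varepsilon Tr_i(\sigma^*)+\frac{8p_i}\varepsilon.$$
The infimum over $\varepsilon$ is $4\sqrt{2Tp_ir_i(\sigma^*)}$. By Cauchy–Schwarz and (1), the total contribution is at most $4\sqrt2\,K^{3/2}\sqrt T$.

*Overestimation.* We have $\sum_iw_{ij}\le Kr_j(\sigma(t))$. Using (3) with $\rho=1$, Cauchy–Schwarz and (1), the contribution is at most $2\sqrt2\,K^{3/2}\sqrt T$.

*The boost.* Since $p_j\le p_i$, Lemma 1 gives
$$p_j\sum_iw_{ij}\le r_j(\sigma(t))\min\{1,Kp_j\}\le r_j(\sigma(t))\sqrt{Kp_j}.$$
Let $M_j$ be the total number of pulls of arm $j$, so that $\sum_jp_j\mathbb EM_j\le T$. The contribution is at most
$$\sum_j\sqrt{Kp_j}\;\mathbb E\sum_{n=1}^{M_j}\sqrt{8K/n}\le4\sqrt2\,K\sum_j\sqrt{p_j\mathbb EM_j}\le4\sqrt2\,K^{3/2}\sqrt T.$$

The three constants sum to $10\sqrt2<15$.

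**Lower bound.** Let $\varepsilon=\frac13\sqrt{K/T}$ and $p_i=(1+\varepsilon s_i)/(4K)$, where the $s_i$ are independent uniform signs. Every $w_{ij}$ is at least $1/2$. By Lemma 1, each inverted pair with opposite signs costs at least $\varepsilon/(4K)$.

Fix a pair of arms. Condition on their signs being opposite and on all other signs. Using $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, the two remaining instances have relative entropy at most
$$2T\cdot9K\Big(\frac{\varepsilon}{2K}\Big)^2=\frac12$$
over $T$ rounds. By Pinsker's inequality, the pair is inverted in any given round with conditional probability at least $1/4$. The regret averaged over the signs is therefore at least
$$T\binom K2\cdot\frac12\cdot\frac14\cdot\frac\varepsilon{4K}\ge\frac{K^{3/2}\sqrt T}{384}.\qquad\square$$
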